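# Radio Map Estimation under Planar Specular Ray Tracing: Near-Optimal Sample Complexity in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radio map estimation (RME) methods are routinely tested on ray-traced maps, yet their guarantees do not say how many sensors a city requires. This work answers the question for planar scenes with $N$ opaque straight walls, specular reflection, regular gains, incoherent addition of path powers, and no diffraction. The walls are arbitrary and unknown. The $R$ emitters have unknown random positions with bounded density. With up to $J$ reflections, we show that $\widetilde O(RN(J+1)^3/(\varepsilon^2\delta))$ randomly placed noiseless sensors suffice to recover the map within a factor $e^{\varepsilon}$ outside an expected fraction $\delta$ of the locations. The estimator is a linear program followed by random rounding. It needs no training, city map or propagation parameters. Conversely, every estimator needs $\Omega(N/\delta)$ sensors, even with adaptive placement. Two common features of image priors are provably costly: linear estimators, and estimators that consult a bounded average number of nearby sensors, need about $N^2$ sensors for fixed accuracy. Extensions cover bounded multiplicative noise and, for lossy walls with a noise floor, unlimited reflections.

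**Index Terms.** Radio map estimation, ray tracing, recoverability analysis, sample complexity, polygonal billiards.

## I. Introduction

Radio map estimation (RME) reconstructs received power over space and frequency from the readings of a few sensors [2]. The problem is ill-posed, so each method imposes a prior, such as smoothness, low rank [3], or a learned generative model [4], [6].

Xu, Cheng, Chen, Pu and Fu [1] proposed borrowing this prior from natural images. Their plug-and-play (PnP) method applies image denoisers to the spatial loss fields (SLFs) of individual emitters. It needs no radio map training data, and it outperforms their baselines on ray-traced city maps [5]. They also ask how many sensors are enough for a prescribed accuracy. Their recoverability theorem treats global minimizers under fixed linear denoisers, and its complexity term grows with the number of grid cells.

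Two questions remain. How many sensors does the *propagation environment itself* demand, when nothing about it is known? And do image priors reach that number? We address both under planar specular ray tracing.

**Contributions.** All results use the model of Sec. II-B.

- **A training-free estimator.** We write a radio map as a nonnegative sum of simple shapes, and charge each shape the largest fraction of the received power that it supplies. A linear program (LP) minimizes the total charge. Its guarantee is in decibels and does not depend on the relative strengths of the shapes (Theorem 1).

- **Recoverability analysis.** For every scene with $N$ opaque walls, and emitter positions with bounded density, the number of sensors needed is nearly linear in $N$ and cubic in the reflection order (Theorem 2). This holds although there are about $N^J$ possible reflection sequences. To our knowledge, no earlier polynomial-time RME method has such a guarantee in an unknown multipath environment.

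- **Lower bounds.** The dependence on $N$ and on the failing fraction of locations is optimal up to logarithms. Linear estimators and estimators with small receptive fields need quadratically more sensors, even if trained on the right distribution of cities (Theorem 4).

**Notation.** Logarithms are natural, so a factor $e^\varepsilon$ is about $4.34\varepsilon$ dB. The indicator of a set $A$ is $\mathbb 1_A$. There are $m\ge3$ sensors, $l=\log(4m)$, and $\varepsilon\in(0,1]$. The symbol $\widetilde O$ hides logarithmic factors and the constants $\kappa,L,V,\nu$ defined below.

## II. Problem Statement and Challenges Ahead

### A. Problem Statement

Rescale the region to a unit square $Q$. As in [1], the power in band $k\in\{1,\dots,K\}$ is

$$
X(x,k)=P_0+\sum_{r=1}^R S_r(x)\,c_r(k). \tag{1}
$$

Here $S_r\ge0$ is the SLF of emitter $r$, $c_r\ge0$ is its spectrum, and $P_0\ge0$ is an optional noise floor. We fix a band and write $f=X(\cdot,k)$.

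The sensor locations $x_1,\dots,x_m$ are i.i.d. from an arbitrary distribution $\mu$ on $Q$, independently of the emitters. For example, $\mu$ may be uniform on a grid or on the streets. The readings satisfy

$$
e^{-\nu}f(x_i)\le y_i\le e^{\nu}f(x_i) \tag{2}
$$

for a known $\nu\ge0$. Within this tolerance the errors may be adversarial. We measure an estimate by the fraction of locations where it misses a decibel tolerance $\tau$:

$$
\operatorname{Err}_\tau(\hat f)=\mu\{x:\hat f(x)\notin[e^{-\tau}f(x),\,e^{\tau}f(x)]\}.
$$

### B. The Ray-Tracing Model

A *scene* consists of $N$ closed segments in $Q$, called *walls*, whose union contains $\partial Q$. Two walls meet at most in a common endpoint. Endpoints are called *corners*.

An emitter at a point $z$ off the walls sends a ray in each direction $\theta$. The ray travels straight until it meets a wall. It stops if that point is a corner and reflects specularly otherwise. Its *$j$th leg* is the open segment traveled after exactly $j$ reflections. With reflection order $J$, the SLF is

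$$
S(x)=\sum_{j=0}^{J}\ \sum_{\theta:\ x\text{ is on leg }j\text{ of ray }\theta} a(\theta)\,g(t)\prod_{i=1}^{j}\Gamma_{W_i}(\phi_i). \tag{3}
$$

Here $a$ is the antenna pattern, $g$ is the path-loss law, and $t$ is the distance traveled to $x$. The $i$th reflection occurs on wall $W_i$ at incidence angle $\phi_i$, with power gain $\Gamma_{W_i}(\phi_i)$. Powers add, so small-scale fading is averaged out.

**Assumption 1 (Regular gains).** Each antenna pattern and each $\Gamma_W$ is either identically zero or has an $L$-Lipschitz logarithm. The function $g:[0,\infty)\to(0,\infty)$ is nonincreasing. Put

$$
V=\log\frac{g(0)}{g(\sqrt2(J+1))}.
$$

For the power law $g(t)=(t^2+d_0^2)^{-\gamma/2}$, we have $V\le\gamma\log(1+\sqrt2(J+1)/d_0)$.

**Assumption 2 (Random emitters).** The scene is fixed, and each emitter position has a density bounded by $\kappa$ on $Q$. The positions need not be independent.

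The estimator is told none of these quantities. The walls may have arbitrary lengths, angles and separations.

### C. Existing Approaches

The guarantees in [1], [3], [4] are stated in terms of an assumed prior. The diffusion-model analyses [6], [7] depend on how well a learned distribution matches the true one. Romero et al. [8] derive interpolation error bounds from propagation physics, but these bounds concern free space.

For finitely parameterized gains, one could instead fit the scene itself and use dimension bounds such as [9]. This suggests that about $N$ sensors should suffice. However, we know of no polynomial-time way to carry out that search over scenes.

### D. Challenges in the Context of Ray Tracing

There are three obstacles. First, (3) ranges over about $N^J$ wall sequences. Second, beams are long and thin, and they add where they cross. Thus $B$ beams can cut the region into order $B^2$ smooth pieces. Third, the superposition is linear in power while accuracy is required in decibels. A small additive error can erase all weak beams.

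## III. Proposed Method

### A. Problem Formulation

A *layer* is an intersection of four half-planes, each open or closed, with one closed disc.

**Definition 1 (Layer complexity).** For $f\ge0$ and a finite set $P\subset Q$, let $\operatorname{lc}_P(f)$ be the minimum of

$$
\sum_A \frac{w_A}{\min_{x\in A\cap P}f(x)}
$$

over all representations $f=\sum_Aw_A\mathbb 1_A$ on $P$, using finitely many layers that meet $P$ and weights $w_A>0$. Set $\operatorname{lc}(f)=\sup_P\operatorname{lc}_P(f)$.

Each layer costs at most one, however strong or weak it is. Adding two representations can only increase their denominators. Hence

$$
\operatorname{lc}(f+f')\le\operatorname{lc}(f)+\operatorname{lc}(f'),\qquad \operatorname{lc}(cf)=\operatorname{lc}(f)\quad(c>0). \tag{4}
$$

Choose one representative layer for each nonempty subset of the sensors that a layer can cut out. Put $\underline y_A=\min\{y_i:x_i\in A\}$, and keep the layers with $\underline y_A>0$. With $f_w=\sum_Aw_A\mathbb 1_A$, we solve

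$$
\begin{aligned}
\underset{w\ge0}{\text{minimize}}\quad&\operatorname{cost}(w)=\sum_A w_A/\underline y_A\\
\text{subject to}\quad&e^{-\nu}y_i\le f_w(x_i)\le e^{\nu}y_i,\quad i=1,\dots,m.
\end{aligned} \tag{5}
$$

### B. Proposed Algorithm

A solution of (5) may use too many layers to generalize, so we sparsify it.

**Algorithm 1.** *Input:* the pairs $(x_i,y_i)$, $\nu$ and $\varepsilon$.

1. Solve (5). Call the solution $\hat w$ and let $b=\operatorname{cost}(\hat w)$. If $b=0$, return $0$.
2. Set $T=12e^\nu l/\varepsilon^2$ and $s=\lceil Tb\rceil$.
3. Draw layers $A_1,\dots,A_s$ independently, choosing $A$ with probability $\hat w_A/(b\,\underline y_A)$. Form
$$
\hat f=\frac bs\sum_{t=1}^s\underline y_{A_t}\mathbb 1_{A_t}.
$$
4. Return $\hat f$ if $|\hat f(x_i)-f_{\hat w}(x_i)|\le\frac\varepsilon2 f_{\hat w}(x_i)$ for all $i$. Otherwise repeat step 3.

### C. More Discussions

*1) Running time.* On $p\ge2$ points, half-planes cut out at most $p^2$ subsets [10]. Discs have VC dimension three and cut out at most $p^3$. Layers therefore cut out at most

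$$
p^{11} \tag{6}
$$

subsets. Membership in a half-plane or disc is a linear inequality in three parameters, so representatives can be listed in polynomial time using hyperplane arrangements of fixed dimension. Appendix A shows that step 3 runs at most twice on average. The expected time is thus polynomial in the input size, $1/\varepsilon$ and $e^\nu$. The degree is large, but it does not depend on $N$, $J$ or $R$.

*2) Origins of the ingredients.* The charge in Definition 1 is a sensitivity in the sense of Langberg and Schulman [11]. Step 3 is their importance sampling, used as LP rounding [12]. Learning through an approximately sparsest fit goes back to Blumer et al. [13]. Nonnegativity is also what makes sparse fitting tractable in [14], for threshold functions, and in [15], for additive $\ell_1$ error.

## IV. Performance Analysis

### A. Recoverability Analysis under Ray Tracing

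The first result holds for any map of small layer complexity.

**Theorem 1 (Recovery from layer complexity).** Let $f\ge0$ be a fixed Borel function with $\operatorname{lc}(f)\le B$, where $B\ge1$. Under (2), for every $\mu$, Algorithm 1 satisfies

$$
\mathbb E\operatorname{Err}_{2\nu+\varepsilon}(\hat f)\le\frac{700\,e^{2\nu}B\,l^2}{\varepsilon^2m}.
$$

*Proof:* See Appendix A.

It remains to bound the layer complexity of (3). Let $Z(z)$ be the number of directions whose ray from $z$ stops at a corner after at most $J$ reflections. These are the directions at which beams split, as in beam tracing [16].

**Lemma 1.** Under Assumption 1, the SLF of an emitter at any $z$ off the walls satisfies

$$
\operatorname{lc}(S)\le(J+1)(1+V)\big(2Z(z)+8+2\pi(J+1)L\big).
$$

*Proof:* See Appendix B.

Counting wall sequences gives only $Z(z)=O(N^{J+1})$. The average over $z$ is much smaller. The next lemma is a version of the averaged counting formulas for polygonal billiards of Gutkin and Rams [17].

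**Lemma 2.** Let $v$ be a corner or a point off the walls. Let $n_J(z,v)$ count the ray paths from $z$ to $v$ with at most $J$ reflections. In every scene,

$$
\int_Q n_J(z,v)\,dz\le2\pi(J+1)^2,\qquad\text{and hence}\qquad\int_QZ(z)\,dz\le4\pi N(J+1)^2.
$$

*Proof:* See Appendix C.

Define

$$
\bar B_J=28\,R\,(\kappa N+L)(J+1)^3(1+V).
$$

**Theorem 2 (Recoverability).** Consider any scene with $N$ walls, any $\mu$, and the model (1)–(3) under Assumptions 1 and 2. Then Algorithm 1 satisfies

$$
\mathbb E\operatorname{Err}_{2\nu+\varepsilon}(\hat f)\le\frac{700\,e^{2\nu}\bar B_J\,l^2}{\varepsilon^2m}.
$$

The expectation is over the emitters, the measurements and the rounding. In particular, $m=\widetilde O(RN(J+1)^3/(\varepsilon^2\delta))$ sensors make it at most $\delta$.

*Proof:* Let $B$ be one plus the sum of the bounds of Lemma 1 over the emitters. A constant function has layer complexity at most one, so (4) gives $\operatorname{lc}(f)\le B$. By Lemma 2, and since $N\ge4$ and $\kappa\ge1$,

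$$
\mathbb EB\le1+R(J+1)(1+V)\big(8\pi\kappa N(J+1)^2+8+2\pi(J+1)L\big)\le\bar B_J.
$$

Apply Theorem 1 conditionally on the emitters and average. ∎

The estimator can also act in the latent domain of [1]. Suppose that $P_0=0$ and that a factorization step has recovered $c_r$ and the values $S_r(x_i)$ exactly, up to scaling. Algorithm 1 is scale equivariant, so Theorem 2 applies to each SLF with $R=1$. Nonnegative combinations preserve relative error. Thus $\sum_r\hat S_r(x)c_r(k)$ is accurate in all $K$ bands simultaneously, outside the union of the $R$ error sets.

### B. Unlimited Reflections, Penetration and Random Noise

**Corollary 1 (Unlimited reflections).** Take $J=\infty$ under Assumptions 1 and 2. Suppose that all $\Gamma_W\le\rho<1$, that $P_0>0$, and that $g(0)\sum_rc_r(k)\max_\theta a_r(\theta)\le\Lambda P_0$ for some $\Lambda\ge1$. Run Algorithm 1 with $\nu+\varepsilon$ in place of $\nu$. Then

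$$
\mathbb E\operatorname{Err}_{2\nu+4\varepsilon}(\hat f)\le\frac{700\,e^{2\nu+2\varepsilon}\bar B_{J_*}\,l^2}{\varepsilon^2m}+\frac2m
$$

for some $J_*=O_\rho(\log(\kappa\Lambda m/\varepsilon))$, with $V$ evaluated at $J_*$.

**Corollary 2 (Penetrable walls).** Suppose that a ray also passes straight through each wall it meets, with a gain satisfying Assumption 1, and that paths have at most $J$ interactions in total. Then Theorem 2 holds with $2^{J+1}\bar B_J$ in place of $\bar B_J$.

*Proofs:* See Appendix D.

The error floor $2\nu$ disappears when the noise is random. Suppose that $y_i=f(x_i)e^{\xi_i}$, where the $\xi_i\in[-\nu,\nu]$ are i.i.d. and independent of the sensors and emitters. Suppose also that $\beta=\mathbb Ee^{-\xi_1}/\mathbb Ee^{-2\xi_1}$ is known. Keep the constraints of (5), but use the convex objective

$$
\sum_{i=1}^m\Big(\frac{\beta f_w(x_i)}{y_i}-1\Big)^2+\lambda\operatorname{cost}(w). \tag{7}
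$$

**Theorem 3 (Random noise).** Let $f>0$ be a fixed Borel function with $\operatorname{lc}(f)\le B$, where $B\ge1$, and let $\lambda\ge l^2$. Under this noise model, Algorithm 1 with objective (7) satisfies

$$
\mathbb E\operatorname{Err}_{2\varepsilon}(\hat f)\le\frac{C_\nu}{\varepsilon^2}\Big(\frac{\lambda B}m+\frac l\lambda\Big),
$$

where $C_\nu$ depends only on $\nu$.

*Proof:* See Appendix E.

The bound is affine in $B$. In the setting of Theorem 2 with $P_0>0$, we may therefore replace $B$ by $\bar B_J$. Taking $\lambda$ of order $l^2/(\varepsilon^2\delta)$ shows that $\widetilde O(RN(J+1)^3/(\varepsilon^4\delta^2))$ sensors suffice.

### C. Lower Bounds

Call an estimator *$r_0$-local* if its value at $x$ uses only the readings within distance $r_0$ of $x$. Call it *linear in decibels* if

$$
\log\hat f=\varphi_0+\sum_{i=1}^m\varphi_i\log y_i,
$$

where the functions $\varphi_i\in L^2(Q)$ depend only on the sensor locations. Define *linear in power* in the same way, without the logarithms.

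**Theorem 4 (Lower bounds).** Let $m\ge N\ge8$ and let $\mu$ be uniform on $Q$. Take noiseless readings, one emitter with $a\equiv1$ and $c_1(k)=1$, and any $g$ as in Assumption 1. Let $P_0>0$ satisfy

$$
\Delta:=\log\big(1+g(\sqrt2)/P_0\big)>2\varepsilon.
$$

For each claim below there is a distribution on scenes with $N$ absorbing walls, with an independent emitter of density at most $32$, under which the claim holds. The estimator may know this distribution.

(a) Every estimator, even one that knows the emitter position and places its sensors adaptively, has
$$
\mathbb E\operatorname{Err}_\varepsilon(\hat f)\ge cN/m.
$$

(b) Given $r_0>0$, every $r_0$-local estimator with i.i.d. uniform sensors has
$$
\mathbb E\operatorname{Err}_\varepsilon(\hat f)\ge c\min\{1,N/(mr_0)\}.
$$

(c) Every estimator that is linear in decibels, with sensors placed independently of the scene and emitter, has
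$$
\mathbb E\int_Q(\log\hat f-\log f)^2\,dx\ge c'\Delta^2\min\Big\{1,\frac N{\sqrt{m\log m}}\Big\}.
$$
For estimators linear in power, the same bound holds for $\mathbb E\int_Q(\hat f-f)^2dx$, with $g(\sqrt2)$ in place of $\Delta$.

Here $c>0$ is absolute, and $c'>0$ depends only on $g(1/2)/g(\sqrt2)$.

*Proof:* See Appendix F.

With the other parameters fixed, part (a) matches Theorem 2 up to the factor $l^2$. In part (b), a receptive field holding $t$ sensors on average has $r_0\asymp\sqrt{t/m}$. A small failing fraction $\delta$ then requires $\Omega(N^2/(t\delta^2))$ sensors.

For part (c), clip the output of Algorithm 1 to $[P_0,P_0+g(0)]$. Its mean squared log-error is then at most $\varepsilon^2+\log^2(1+g(0)/P_0)\operatorname{Err}_\varepsilon(\hat f)$. So it reaches any fixed small error with $\widetilde O(N)$ sensors, while linear estimators need $\Omega(N^2/\log N)$.

Part (c) covers splines, nearest-neighbor interpolation, kriging with a fixed covariance, and unconstrained single-band PnP with a fixed linear denoiser. Part (b) covers nonlinear methods whose total receptive radius, over all iterations, is at most $r_0$. Neither part covers nonlinear PnP run until information crosses the whole region.

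## V. Conclusion

Under planar specular ray tracing with regular gains and random emitters, about one sensor per wall suffices, up to logarithms and factors depending on the accuracy and the other model parameters. A training-free polynomial-time estimator attains this order. Linear and short-range estimators need about its square.

The work is theoretical, and the full LP is too large for direct use. We do not claim optimal dependence on $R$, $J$ or $\varepsilon$. We also do not prove near-linear bounds for diffraction, three-dimensional scenes, or worst-case emitter positions.

## Appendix A: Proof of Theorem 1

### A. Generalization of Sparse Layer Sums

We use the relative Vapnik–Chervonenkis inequality [18, Thm. 5.1]. Suppose a class of sets cuts out at most $\Pi$ subsets of any $2m$ points, and let $\mu_m$ be the empirical measure. With probability at least $1-\eta$, every set $E$ in the class satisfies

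$$
\mu(E)-\mu_m(E)\le2\sqrt{\mu(E)\,\frac{\log\Pi+\log(4/\eta)}m}. \tag{8}
$$

**Lemma 3.** Fix $f$, $\tau$ and an integer $s_0\ge1$. For a weighted sum $F$ of at most $s_0$ layers, let $E_F=\{x:F(x)\notin[e^{-\tau}f(x),e^\tau f(x)]\}$. With probability at least $1-1/m$, all such $F$ satisfy

$$
\mu(E_F)\le2\mu_m(E_F)+(52s_0+4)\,l/m.
$$

*Proof:* Take $p=2m$ points. By (6), there are at most $p^{11s_0}$ choices for the traces of the layers. Given these, the trace of $E_F$ is determined by the signs of $2p$ affine functions of the $s_0$ weights.

An arrangement of $n$ hyperplanes in $\mathbb R^{s_0}$ has at most $\sum_{i\le s_0}2^i\binom ni\le(2n+1)^{s_0}$ faces. Since $4p+1\le p^2$, we get $\Pi\le p^{13s_0}$. Apply (8) with $\eta=1/m$, and use $2\sqrt{uv}\le u/2+2v$. ∎

### B. Proof of the Theorem Statement

Let $w^*$ be an optimal representation of $f$ on the sensor locations, with layers of equal trace merged. By (2), $w^*$ is feasible for (5). Also $\underline y_A\ge e^{-\nu}\min_{x_i\in A}f(x_i)$. Thus

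$$
b\le\operatorname{cost}(w^*)\le e^\nu B,\qquad s\le s_0:=\lfloor13e^{2\nu}B\,l/\varepsilon^2\rfloor.
$$

Consider one execution of step 3 and one sensor $i$. If $y_i=0$, no retained layer contains $x_i$, so $\hat f(x_i)=f(x_i)=0$. Otherwise $\hat f(x_i)$ is a sum of independent terms in $[0,y_i/T]$, and its mean is $f_{\hat w}(x_i)\ge e^{-\nu}y_i$. By the multiplicative Chernoff bound, the test in step 4 fails at $i$ with probability at most

$$
2\exp(-\varepsilon^2Te^{-\nu}/12)=\frac1{2m}.
$$

Each execution is therefore accepted with probability at least $1/2$.

At every sensor, $f_{\hat w}$ is within a factor $e^{2\nu}$ of $f$. The accepted $\hat f$ is within a factor $e^\varepsilon$ of $f_{\hat w}$, because $e^{-\varepsilon}\le1-\varepsilon/2$. So $\mu_m(E_{\hat f})=0$ for $\tau=2\nu+\varepsilon$. This also holds when $b=0$. Lemma 3 now gives

$$
\mathbb E\operatorname{Err}_{2\nu+\varepsilon}(\hat f)\le\frac{676e^{2\nu}B\,l^2/\varepsilon^2+4l+1}m\le\frac{700e^{2\nu}B\,l^2}{\varepsilon^2m}.\qquad∎
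$$

## Appendix B: Proof of Lemma 1

### A. A One-Dimensional Decomposition

**Lemma 4.** A positive sequence $\alpha_1,\dots,\alpha_p$ can be written as $\sum_Iu_I\mathbb 1_I$, over intervals $I$ of indices and with $u_I\ge0$, so that

$$
\sum_I\frac{u_I}{\min_I\alpha}\le1+\sum_{i<p}|\log\alpha_{i+1}-\log\alpha_i|.
$$

If the sequence is nonincreasing, only initial intervals are needed.

*Proof:* For each level $t>0$, split $\{i:\alpha_i>t\}$ into maximal intervals. Let $u_I$ be the measure of the set of levels at which $I$ occurs. Then $\alpha=\sum_Iu_I\mathbb 1_I$, and the last claim is clear.

Levels below $\min\alpha$ contribute exactly one to the sum. At any other level $t$, each interval has minimum above $t$ and is bordered by its own adjacent pair $(i,i+1)$ whose values straddle $t$. These levels therefore contribute at most $\sum_{i<p}\big|\int_{\alpha_i}^{\alpha_{i+1}}dt/t\big|$. ∎

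### B. Decomposition into Beams

A ray that ends at a corner is determined by that corner and its wall sequence, as unfolding the reflections shows. Hence $Z=Z(z)$ is finite. Cut the circle of directions at these $Z$ directions and at the four axis directions. This gives at most $Z+4$ single directions and at most $Z+4$ open arcs, each of length at most $\pi/2$.

Fix an open arc $I$. A ray in $I$ meets its first $J+1$ walls in their relative interiors. It meets them transversally, since a ray approaching along a wall's line would hit an endpoint first. Each closed leg has positive distance from all walls other than those at its ends. The wall sequence $W_1,\dots,W_{J+1}$ is therefore locally constant, and so it is constant on $I$.

Fix $j\le J$. Let $z_j$ be the image of $z$ under successive reflections in the lines of $W_1,\dots,W_j$. Leg $j$ of ray $\theta$ lies on the half-line from $z_j$ in direction $\pm\theta+\text{const}$. The distance traveled to a point $x$ of that leg is $|x-z_j|$.

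For a closed subarc $I'\subset I$, possibly a single point, the union of the $j$th legs over $I'$ is the intersection of four half-planes:

- two closed half-planes bounding the wedge at $z_j$;
- the open side of the line of $W_{j+1}$ that contains $z_j$;
- the open side of the line of $W_j$ that does not contain $z_j$.

For $j=0$, the last is replaced by an open half-plane that has $z$ on its boundary and contains all directions of $I$.

Call the union of the $j$th legs over $I$ a *beam*. Its contribution to (3) vanishes off the beam. On the beam it equals

$$
\alpha(\theta(x))\,g(|x-z_j|),\qquad \alpha(\theta)=a(\theta)\prod_{i\le j}\Gamma_{W_i}(\phi_i(\theta)).
$$

Each $\phi_i$ is 1-Lipschitz on $I$. So either $\alpha\equiv0$, and the beam can be dropped, or $\log\alpha$ is $(J+1)L$-Lipschitz.

Now fix a finite set $P$, and consider its points in the beam. Apply Lemma 4 to $\alpha$ along their sorted directions, and to $g$ along their sorted distances from $z_j$. The first decomposition uses subarcs and costs at most $1+(J+1)L|I|$. The second uses discs centered at $z_j$ and costs at most $1+V$.

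Multiply the two decompositions. Each resulting set is a layer. On its points in $P$, the contribution is at least the product of the two corresponding minima. The beam's contribution therefore has layer complexity at most

$$
(1+(J+1)L|I|)(1+V).
$$

A leg of a single cut direction is an open segment, which is also an intersection of four half-planes. The same bound applies to it with $|I|=0$.

Finally, use (4) to sum over $j\le J$ and over the at most $2Z+8$ parts of the circle, whose lengths total $2\pi$. ∎

## Appendix C: Proof of Lemma 2

Fix $v$ and a wall sequence $\omega=(W_1,\dots,W_j)$ with $j\le J$. Let $E_\omega$ be the set of points $z$ off the walls from which a ray reflects on $W_j,\dots,W_1$, in that order, and then reaches $v$. This set is semialgebraic, hence measurable.

Reverse such a path. It leaves $v$ along a unit vector $u$ and reaches $z$ after a distance $t$. Each leg has length at most $\sqrt2$, so $0<t\le\sqrt2(J+1)$. Let $M_i$ be reflection in the line of $W_i$, and put $M_\omega=M_1\cdots M_j$. Unfolding gives

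$$
M_\omega z=v+tu.
$$

In particular, $z$ and $\omega$ determine the path, so $n_J(z,v)=\sum_\omega\mathbb 1_{E_\omega}(z)$.

Conversely, the point $v+tu$ determines $t$ and $u$. These determine the reversed path, and hence $\omega$. The sets $M_\omega E_\omega$ are therefore pairwise disjoint. They all lie in the disc of radius $\sqrt2(J+1)$ about $v$. Since each $M_\omega$ preserves area,

$$
\int_Qn_J(z,v)\,dz=\sum_\omega\operatorname{area}(M_\omega E_\omega)\le2\pi(J+1)^2.
$$

Summing over the at most $2N$ corners gives the second claim. ∎

## Appendix D: Proofs of the Corollaries

### A. Proof of Corollary 1

Let $f_J$ be the map truncated at order $J$. No path reaches a point on a wall. For any other fixed $x$, Lemma 2 gives

$$
\mathbb E\,\frac{f(x)-f_J(x)}{P_0}\le2\pi\kappa\Lambda\sum_{j>J}(j+1)^2\rho^j.
$$

Let $J_*$ be the least $J$ for which the right side is at most $\varepsilon/m^2$. It has the stated order.

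Put $G=\{x:f(x)-f_{J_*}(x)>\varepsilon P_0\}$. Markov's inequality gives $\mathbb E\mu(G)\le m^{-2}$, so some sensor lies in $G$ with probability at most $1/m$. Outside $G$ we have $f_{J_*}\le f\le e^\varepsilon f_{J_*}$.

For the analysis, replace each reading in $G$ by $f_{J_*}(x_i)$. This changes the data with probability at most $1/m$. The new data satisfy (2) for $f_{J_*}$ with tolerance $\nu+\varepsilon$. Theorem 2 then bounds the error relative to $f_{J_*}$ at tolerance $2\nu+3\varepsilon$. Passing to $f$ adds $\varepsilon$ to the tolerance and $\mu(G)$ to the error. ∎

### B. Proof of Corollary 2

Group the paths by their word in $\{\text{reflect},\text{pass}\}^j$, for $j\le J$. There are fewer than $2^{J+1}$ words. Rays that obey a fixed word move deterministically, and their reversals obey the reversed word. Appendices B and C therefore apply, with the identity replacing the reflection at each pass.

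Fix a word, and let $Z'$ count the directions that reach a corner after some prefix of it. Applying Appendix C to each prefix gives $\mathbb EZ'\le4\pi\kappa N(J+1)^3$. Only the last leg contributes to this word. By Appendix B, its contribution has layer complexity at most

$$
(1+V)\big(2Z'+8+2\pi(J+1)L\big).
$$

Sum over words and emitters as in the proof of Theorem 2. ∎

## Appendix E: Proof of Theorem 3

Here $C$ denotes constants depending only on $\nu$. Condition on the sensor locations, write $f_i=f(x_i)$, and define

$$
\zeta_i=\beta e^{-\xi_i},\qquad \chi_i=\zeta_i(\zeta_i-1),\qquad u_i=\frac{f_{\hat w}(x_i)}{f_i}-1.
$$

Then $e^{-2\nu}\le\zeta_i\le e^{2\nu}$. The $\chi_i$ are independent and bounded by $e^{4\nu}$, and the choice of $\beta$ makes them centered.

Let $w^*$ be as in Appendix A, with cost $b^*\le e^\nu B$. Comparing (7) at $\hat w$ and $w^*$ gives

$$
\sum_i\zeta_i^2u_i^2+\lambda b\le\lambda b^*-2\langle\chi,u\rangle. \tag{9}
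$$

Put $p_A=(\mathbb 1_A(x_i)/f_i)_{i\le m}$. By Hoeffding's inequality and (6), with probability at least $1-1/m$,

$$
|\langle\chi,p_A\rangle|\le5e^{4\nu}\sqrt l\,\|p_A\|_2\quad\text{for every layer }A.
$$

Also $\|p_A\|_2^2\le e^\nu\|p_A\|_1/\underline y_A$. For any feasible $w$, Cauchy–Schwarz yields

$$
\sum_Aw_A\|p_A\|_2\le\Big(e^\nu\operatorname{cost}(w)\sum_i\frac{f_w(x_i)}{f_i}\Big)^{1/2}\le\big(e^{3\nu}m\operatorname{cost}(w)\big)^{1/2}.
$$

Since $u=\sum_A(\hat w_A-w^*_A)p_A$, it follows that

$$
2|\langle\chi,u\rangle|\le C\sqrt{ml}\,(\sqrt b+\sqrt{b^*})\le\frac\lambda2(b+b^*)+\frac{Cml}\lambda.
$$

Substituting in (9) gives

$$
\|u\|_2^2+\lambda b\le C(\lambda B+ml/\lambda). \tag{10}
$$

The rounding analysis in Appendix A used only feasibility, so it still applies. Wherever $|u_i|\le\varepsilon/2$, the value $\hat f(x_i)$ is within a factor $e^{2\varepsilon}$ of $f_i$. At most $4\|u\|_2^2/\varepsilon^2$ sensors violate this condition. By (10), $\hat f$ has at most $s_0=\lceil C\varepsilon^{-2}l\,(B+ml/\lambda^2)\rceil$ layers.

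Lemma 3 now shows that, with probability at least $1-2/m$,

$$
\operatorname{Err}_{2\varepsilon}(\hat f)\le\frac C{\varepsilon^2}\Big(\frac{\lambda B}m+\frac l\lambda+\frac{Bl^2}m+\frac{l^3}{\lambda^2}\Big).
$$

Since $\lambda\ge l^2$, the first two terms absorb the last two and the failure probability. ∎

## Appendix F: Proof of Theorem 4

### A. The Scenes

Take $Q=[-\frac12,\frac12]^2$, and write coordinates as $x=(x^{(1)},x^{(2)})$. The emitter is $z=(-d,v)$, with $d$ uniform on $[\frac14,\frac12]$ and $v$ independently uniform on $[-\frac1{16},\frac1{16}]$. Its density is $32$.

Let $n=N-4\ge N/2$, and let $q\ge2$ be an integer chosen below. Divide the segment $\{0\}\times[-\frac1{16},\frac1{16}]$ into $n$ groups of $q$ consecutive slots. Each slot has length

$$
h=\frac1{8nq}.
$$

Independently in each group, make one uniformly chosen slot a wall. Add the four sides of $Q$. All walls absorb.

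Given $z$, the *shadow* of a slot is the set of points whose segment to $z$ meets that slot. Distinct shadows have disjoint interiors. Rays through the slots have slope at most $1/2$ in absolute value, so they reach the right side of $Q$. For $0<x^{(1)}<1/2$, each shadow has vertical width between $h$ and $3h$. Its area is thus at least $h/2$.

Up to null sets, $f=P_0$ in the shadows of the walls, and $f=P_0+g(|x-z|)$ elsewhere. The logarithms of these two values differ by at least $\Delta>2\varepsilon$. No estimate is within a factor $e^\varepsilon$ of both.

We also use the window $U=[\frac14,\frac12)\times[-\frac1{16},\frac1{16}]$, of area $1/32$. For $x\in U$, the segment from $z$ to $x$ crosses the vertical axis at height

$$
H_z(x)=v+\frac{d\,(x^{(2)}-v)}{d+x^{(1)}}.
$$

This is a convex combination of $v$ and $x^{(2)}$. Hence every point of $U$ lies in the shadow of a slot.

### B. Proof of (a)

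Take $q=2\lceil8m/n\rceil\le18m/n$. Given $z$, a reading depends on at most two slots. We may thus strengthen the estimator by allowing it $2m$ adaptive probes of distinct slots, each revealing whether that slot is a wall.

Call a group *unresolved* if at most $q/2$ of its slots were probed and its wall was not found. At most $4m/q$ groups receive more than $q/2$ probes. Each of the first $q/2$ probes in a group finds the wall with conditional probability at most $2/q$, so these probes find at most $4m/q$ walls on average. The expected number of unresolved groups is therefore at least $n-8m/q\ge n/2$.

Given the transcript, the wall of an unresolved group is uniform among its $t\ge2$ unprobed slots. At almost every point of their shadows, the estimator fails with conditional probability at least $1/t$. The group thus contributes expected error area at least $h/2$. Hence

$$
\mathbb E\operatorname{Err}_\varepsilon(\hat f)\ge\frac{nh}4=\frac1{32q}\ge\frac N{1152\,m}.
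$$

### C. Proof of (b)

Take $q=\max\{2,\lceil3mr_0/n\rceil\}$. Fix $z$ and a point $x\in U$ interior to the shadow of a slot $\sigma$. Choose another slot $\sigma'$ in the same group.

Within distance $r_0$ of $x$, the two shadows have total area at most $12hr_0$. Since $12mhr_0\le1/2$, this set contains no sensor with probability at least $1/2$.

On that event, fix the walls of all other groups. The scenes with the remaining wall at $\sigma$ and at $\sigma'$ give identical readings within distance $r_0$ of $x$. Each has conditional probability $1/q$, and the estimator fails at $x$ in at least one of them. It therefore fails at $x$ with probability at least $1/(2q)$. Integrating over $U$ gives

$$
\mathbb E\operatorname{Err}_\varepsilon(\hat f)\ge\frac1{64q}\ge c\min\{1,N/(mr_0)\}.
$$

### D. Proof of (c)

We first show that, for distinct $x,x'\in U$ and $t>0$,

$$
\Pr\big(|H_z(x)-H_z(x')|\le t\big)\le\frac{91\,t}{|x-x'|}. \tag{11}
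$$

Write $x-x'=(u_1,u_2)$. Direct calculation gives

$$
H_z(x)-H_z(x')=\frac{d\,\big[u_2(d+x^{(1)})-u_1(x^{(2)}-v)\big]}{(d+x^{(1)})(d+x'^{(1)})}.
$$

The factor multiplying the bracket is at least $1/4$.

If $|u_2|\ge|u_1|$, the difference has magnitude at least $\frac14(\frac12-\frac18)|u_2|\ge|x-x'|/16$. The event is then empty unless $16t\ge|x-x'|$, which proves (11). Otherwise, given $d$, the event confines $v$ to an interval of length $8t/|u_1|$. Since $v$ has density $8$, its probability is at most $64t/|u_1|\le91t/|x-x'|$.

Let $F$ be $\log f$ restricted to $U$. Put $G=F-\mathbb E[F\mid z]$ and $\Sigma(x,x')=\mathbb E[G(x)G(x')]$. Let $I(x)$ indicate that $x$ lies in the shadow of a wall. Almost everywhere,

$$
G(x)=-D_z(x)\,(I(x)-1/q),\qquad D_z(x)=\log\big(1+g(|x-z|)/P_0\big).
$$

On $U$ we have $1/2\le|x-z|\le\sqrt2$. Concavity of the logarithm gives $\Delta\le D_z(x)\le\Delta\,g(1/2)/g(\sqrt2)$. Below, $C$ depends only on $g(1/2)/g(\sqrt2)$.

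Given $z$, the covariance of $I(x)$ and $I(x')$ is

$$
q^{-1}\mathbb 1\{\text{same slot}\}-q^{-2}\mathbb 1\{\text{same group}\}.
$$

Using (11) with $t=h$ and $t=qh$, we obtain

$$
|\Sigma(x,x')|\le\frac{C\Delta^2}q\min\Big\{1,\frac h{|x-x'|}\Big\}.
$$

View $\Sigma$ as an operator on $L^2(U)$. The covariance formula and integration in polar coordinates give

$$
\operatorname{tr}\Sigma=\mathbb E\|G\|^2\ge\frac{\Delta^2}{64q},\qquad\|\Sigma\|_{\rm HS}\le\frac{C\Delta^2}q\,h\sqrt{\log(1/h)}.
$$

Condition on the sensor locations. The restriction of $\log\hat f$ to $U$ lies in a fixed subspace of dimension at most $m+1$. Let $\mathsf P$ be its orthogonal projector. Since $\mathbb E[G\mid z]=0$,

$$
\mathbb E\|\log\hat f-F\|_{L^2(U)}^2\ge\mathbb E\|G-\mathsf PG\|^2=\operatorname{tr}\Sigma-\operatorname{tr}(\mathsf P\Sigma)\ge\operatorname{tr}\Sigma-\sqrt{m+1}\,\|\Sigma\|_{\rm HS}.
$$

Choose $q=\max\{2,\lceil C_1\sqrt{m\log m}/n\rceil\}$, so that $h\le1/(8C_1\sqrt{m\log m})$. The function $h\sqrt{\log(1/h)}$ is increasing for small $h$. For $C_1$ large enough in terms of $C$, the subtracted term is therefore at most $\Delta^2/(128q)$. The risk is then at least $\Delta^2/(128q)$, which is the claimed bound.

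For estimators linear in power, repeat the argument with $F=f$, $D_z(x)=g(|x-z|)$, and $g(\sqrt2)$ in place of $\Delta$. ∎
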